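# Minimax forecasting with convolutional autoregressive models under arbitrary noise covariance

Claude

*Autonomous unpublished manuscript*

**Keywords:** Functional time series; Forecasting; Minimax rates; Ridge regression; Unit roots

## Abstract

The convolutional functional autoregressive model of Liu, Xiao and Chen (2016) restricts the operators of a functional autoregression to be convolutions. We determine what this restriction is worth for forecasting. Consider uniformly stable models of fixed order on an interval, with fully observed curves, square-integrable convolution functions, and i.i.d. square-integrable noise of bounded kurtosis. The minimax excess mean squared forecasting error from $T$ curves has exact order $\log T/T$. No smoothness is assumed, and the noise covariance is unknown and arbitrary apart from a bound on its trace. Without the convolution structure the error is at least of order $T^{-1/2}$. On a $d$-dimensional cube the minimax rate is $T^{-(2d-1)/(3d-2)}$, and it becomes $1/T$ if the noise has a bounded variance function, both up to logarithmic factors. Ridge least squares attains the upper bounds. It also satisfies an oracle inequality for Gaussian linear processes with geometrically decaying coefficients, whether or not the model is true. Under unit roots, its cumulative excess error is polylogarithmic when the noise has a sub-Gaussian norm and a bounded variance function.

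## 1. Introduction

Yield curves, implied volatility curves and temperature fields are observed repeatedly over time, and a main reason for modeling them is to forecast the next one. The standard tool is the functional autoregressive (FAR) model of Bosq (2000),

$$X_t=\Delta_1X_{t-1}+\cdots+\Delta_pX_{t-p}+\varepsilon_t ,$$

where the $\Delta_i$ are linear operators on a function space. Its generality has a statistical price. Mas and Roche (2026) obtained minimax prediction rates for the FAR(1) model under regularity conditions linking the operator to the covariance of the process. These rates are polynomially slower than $1/T$ when the covariance eigenvalues decay polynomially, and are close to $1/T$ when the decay is exponential.

Liu, Xiao and Chen (2016) proposed taking each $\Delta_i$ to be a convolution. Their convolutional functional autoregressive (CFAR) model is closely related to the integro-difference models of spatial statistics (Wikle and Cressie, 1999). For smooth convolution functions and Ornstein–Uhlenbeck noise with given parameters, they proved a central limit theorem for a spline estimator of fixed dimension, and bounded its asymptotic bias and variance as the dimension grows. In their simulations and their application to option prices, the model forecast better than the FAR model. The size of this gain, and its dependence on smoothness and on the noise, were not studied theoretically.

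Related rates are available for regression with independent observations. Magnani et al. (2025) analyzed ridge estimation of a convolution on a compact abelian group, following Caponnetto and De Vito (2007). Their prediction bound is $T^{-1/2}$ under their weakest conditions, and improves under source and eigenvalue conditions. Zhang, Wang and Lu (2025) found minimax rates for recovering kernels in operators under white noise, again in terms of an eigenvalue sequence.

We show that forecasting with a CFAR model needs no smoothness or eigenvalue conditions. There are three contributions.

First, for uniformly stable models whose i.i.d. noise has bounded total variance and bounded kurtosis, we find the minimax excess forecasting error. For curves it has exact order $\log T/T$, so an infinite-dimensional family of operators costs only a logarithm more than a single parameter. On a $d$-dimensional cube the rate is $T^{-(2d-1)/(3d-2)}$ up to logarithms. The polynomial loss for $d\ge2$ is a boundary effect, and it disappears when the noise has a bounded variance function.

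Second, we relax the model in two directions. For Gaussian linear processes with geometrically decaying coefficients, the best convolutional forecast of bounded norm can be learned at the rates just given for general noise, even if the model is false. For nonexplosive CFAR processes, including those with unit roots, the cumulative excess error is polylogarithmic, provided that the noise has a sub-Gaussian norm and a bounded variance function.

Third, we prove the inequality behind these results. It bounds the number of degrees of freedom that a convolution regression can spend on any one direction of the response, whatever the design. On a circle such a bound follows at once from Fourier diagonalization. Convolutions on an interval do not commute, and we use spectral factorization and a theorem on Hankel operators instead.

Section 2 gives the model and the conditions, and Section 3 the estimator and the forecast. Section 4 states the main results, which are proved in the Appendix.

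We use the following notation. Let $D=[0,1]^d$, $\mathbf H=L_2(D)$ and $\Theta=L_2([-1,1]^d)^p$. Functions are extended by zero outside their domains. The symbol $\|\cdot\|$ denotes a Hilbert space norm or an operator norm, $\|\cdot\|_1$ the $L_1$ norm, and $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm. We write $A\preceq B$ if $B-A$ is nonnegative, and $\|h\|_A^2=\langle Ah,h\rangle$. The positive constant $c$ may change from line to line. Unless stated otherwise, constants depend only on $d$, $p$ and the quantities $K$, $\rho$, $\kappa$ below.

## 2. Convolutional functional autoregressive models

The CFAR($p$) model on $D$ is

$$X_t(s)=\sum_{i=1}^p\int_D\phi_i(s-u)X_{t-i}(u)\,du+\varepsilon_t(s),\qquad s\in D, \tag{1}$$

where $\phi=(\phi_1,\dots,\phi_p)\in\Theta$. For $x=(x^1,\dots,x^p)\in\mathbf H^p$, define $M(x):\Theta\to\mathbf H$ by letting $M(x)\phi$ be the restriction of $\sum_i\phi_i*x^i$ to $D$. Integrating the square of its kernel gives

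$$\|M(x)\|\le\|M(x)\|_{\rm HS}=\|x\|. \tag{2}$$

With $x_t=(X_{t-1},\dots,X_{t-p})$ and $M_t=M(x_t)$, the model reads $X_t=M_t\phi+\varepsilon_t$.

The results for stationary processes use the following conditions, where $K\ge3$ and $0<\rho<1$.

**Condition 1.** The $\varepsilon_t$ are i.i.d. with mean zero, $E\|\varepsilon_t\|^2\le\sigma^2$, and $E\langle\varepsilon_t,f\rangle^4\le K(E\langle\varepsilon_t,f\rangle^2)^2$ for every $f$.

**Condition 2.** $X_t=\sum_{j\ge0}\Psi_j\varepsilon_{t-j}$ for linear operators with $\|\Psi_j\|\le K\rho^j$.

When (1) is not assumed, the $\varepsilon_t$ may take values in any separable Hilbert space. For that case we add a third condition.

**Condition 3.** $\varepsilon_t=\sum_k\xi_{tk}v_k$, where the $v_k$ are nonrandom and the $\xi_{tk}$ are independent, with mean zero, variance one and fourth moment at most $K$.

**Remark 1.** Every centered i.i.d. Gaussian sequence in $\mathbf H$ satisfies Conditions 1 and 3 with $K=3$. This includes the Ornstein–Uhlenbeck noise of Liu et al. (2016) and its heteroscedastic version. The covariance may be singular, so $\phi$ need not be identifiable. Our results concern forecasts, not the recovery of $\phi$.

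**Remark 2.** Let $\Delta_i$ be the convolution operator of $\phi_i$ on $\mathbf H$, and let

$$\mathbf A(x^1,\dots,x^p)=\Big(\sum_i\Delta_ix^i,\ x^1,\dots,x^{p-1}\Big)$$

be the companion operator. If its spectral radius is less than one, the stationary solution of (1) satisfies Condition 2 for some $K$ and $\rho$. If $\sum_i\|\phi_i\|\le\kappa<1$, the recursion $\Psi_j=\sum_{i\le\min(j,p)}\Delta_i\Psi_{j-i}$, $\Psi_0=I$, gives $\|\Psi_j\|\le\kappa^{j/p}$.

## 3. Estimation and prediction

We observe the functions $X_{1-p},\dots,X_T$, with $T\ge3$.

### 3.1. Estimation

For $\lambda>0$, the ridge estimator is

$$\hat\phi_T=\arg\min_{\phi\in\Theta}\Big\{\sum_{t=1}^T\|X_t-M_t\phi\|^2+\lambda\|\phi\|^2\Big\}=V_T^{-1}\sum_{t=1}^TM_t^*X_t,\qquad V_T=\lambda I+\sum_{t=1}^TM_t^*M_t. \tag{3}$$

It uses no model for the noise covariance.

### 3.2. Prediction

For a stationary process, $R(\phi)=E\|X_t-M_t\phi\|^2$ is the mean squared error of the forecast based on a fixed $\phi$. Thus $R(\hat\phi_T)$ is the error of the fitted rule on an independent copy of the process. To forecast the observed series itself, we use

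$$\hat X_{T+1}=M_{T+1}\hat\phi_{\lfloor T/2\rfloor}. \tag{4}$$

**Proposition 1.** *Under Conditions 1 and 2, if $\lambda\ge\sigma^2$, then*

$$E\|X_{T+1}-\hat X_{T+1}\|^2\le ER(\hat\phi_{\lfloor T/2\rfloor})+c\sigma^2/T.$$

## 4. Theoretical properties

### 4.1. The leverage inequality

Let $x$ be a square-integrable random element of $\mathbf H^p$, and let $\mu>0$. Define

$$Q=E[M(x)^*M(x)],\qquad L=E[M(x)(Q+\mu I)^{-1}M(x)^*]. \tag{5}$$

We call $L$, which acts on $\mathbf H$, the leverage operator. With $x=x_t$ and $\mu=\lambda/T$, the variance of the ridge forecast is governed by $E\langle L\varepsilon_t,\varepsilon_t\rangle/T$.

The usual analysis bounds $E\langle L\varepsilon_t,\varepsilon_t\rangle$ by $\sigma^2\operatorname{tr}L$. The effective dimension $\operatorname{tr}L$ grows like a power of $1/\mu$ when the eigenvalues of $Q$ decay polynomially. The next theorem shows that these degrees of freedom must be spread over many directions.

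Put $\delta_i(s)=\min(s_i,1-s_i)$ and

$$w(s)=\frac{\min_i\delta_i(s)}{\prod_i\delta_i(s)}.$$

For $d=1$ we have $w\equiv1$. In every dimension, $\int_Dw\le d2^d\int_0^{1/2}\log^{d-1}(1/y)\,dy<\infty$.

**Theorem 1.** *Let $x$ have any distribution with $E\|x\|^2\le r\mu$, and put $\ell=\log(e+r)$. There is a constant $c_d$, depending only on $d$, such that*

$$\langle Lf,f\rangle\le c_d\,p\,\ell^d\int_Dw(s)f(s)^2\,ds\qquad\text{for all }f\in\mathbf H, \tag{6}$$

$$\|L\|\le c_d\,p\,\ell^d\,(e+r)^{(d-1)/(2d-1)}. \tag{7}$$

*In particular, $\|L\|\le c_1p\log(e+r)$ when $d=1$.*

### 4.2. Risk bounds for stationary processes

Let

$$\lambda_T=T^{(d-1)/(3d-2)}\log^dT,$$

so that $\lambda_T=\log T$ for curves. Below, $c_0\ge1$ is a sufficiently large constant.

**Theorem 2.** *Assume model (1) and Conditions 1 and 2.*

*(i) If $\lambda\ge c_0\sigma^2\lambda_T$, then*

$$ER(\hat\phi_T)-E\|\varepsilon_t\|^2\le c\,\frac{\lambda(1+\|\phi\|^2)}{T}.$$

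*(ii) If $E\varepsilon_t(s)^2\le\sigma^2$ for almost all $s$ and $\lambda\ge c_0\sigma^2\log T$, then*

$$ER(\hat\phi_T)-E\|\varepsilon_t\|^2\le c\,\frac{\lambda\|\phi\|^2+\sigma^2\log^dT}{T}.$$

The next result does not assume that the process is convolutional or autoregressive.

**Theorem 3.** *Assume Conditions 1–3. If $\lambda\ge c_0\sigma^2\lambda_T$, then*

$$ER(\hat\phi_T)\le\inf_{\phi\in\Theta}\Big\{R(\phi)+\frac\lambda T\big(1+2\|\phi\|^2\big)\Big\}.$$

**Remark 3.** The choice $\lambda=\lambda_T\log T$ meets these requirements for all large $T$. It needs no knowledge of $\sigma$, $K$ or $\rho$, and costs one more logarithm in Theorems 2(i) and 3.

**Remark 4.** Theorem 3 also covers discrete data. Let $d=1$, and let a CFAR process satisfy Condition 2 with continuous Gaussian noise. Suppose it is observed on a fixed grid containing the endpoints, with independent i.i.d. Gaussian measurement errors, and is interpolated linearly. Take as innovation the pair formed by $\varepsilon_t$ and the interpolant of the noise plus the measurement error. Since $M(x)\phi$ is continuous and bounded by $\|x\|\|\phi\|$, the interpolated process satisfies Conditions 1–3 with constants independent of the grid. The theorem then applies to the interpolated curves, with no relation between the grid size and $T$.

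### 4.3. Minimax rates

Fix $0<\kappa<1$. Consider the following classes of stationary processes, all with noise satisfying Condition 1:

- $\mathcal C$ consists of the CFAR($p$) processes with $\sum_i\|\phi_i\|\le\kappa$;
- $\mathcal C_\infty$ consists of the members of $\mathcal C$ with $E\varepsilon_t(s)^2\le\sigma^2$ for almost all $s$;
- $\mathcal F$ consists of the FAR($p$) processes with $\sum_i\|\Delta_i\|_{\rm HS}\le\kappa$.

Then $\mathcal C_\infty\subset\mathcal C\subset\mathcal F$. For a class $\mathcal P$, define

$$\mathfrak M_T(\mathcal P)=\sigma^{-2}\inf_{\tilde X}\sup_{\mathcal P}\big\{E\|X_{T+1}-\tilde X\|^2-E\|\varepsilon_{T+1}\|^2\big\},$$

where the infimum is over all measurable functions of the observations.

**Theorem 4.** *For all sufficiently large $T$, the following hold.*

*(i) If $d=1$, then*

$$c^{-1}\frac{\log T}T\le\mathfrak M_T(\mathcal C)\le c\,\frac{\log T}T.$$

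*(ii) If $d\ge2$, then*

$$c^{-1}T^{-\frac{2d-1}{3d-2}}\le\mathfrak M_T(\mathcal C)\le c\,T^{-\frac{2d-1}{3d-2}}\log^dT.$$

*(iii) For every $d$, $\ c^{-1}T^{-1}\le\mathfrak M_T(\mathcal C_\infty)\le c\,T^{-1}\log^dT$.*

*(iv) For every $d$, $\ \mathfrak M_T(\mathcal F)\ge c^{-1}T^{-1/2}$.*

*The forecast (4), with a suitable $\lambda$, attains the upper bounds. Each lower bound holds already for one Gaussian noise law, which may depend on $T$ and is known to the forecaster.*

Part (iv) is the familiar slow rate of regression in a Hilbert space, and is included for comparison. Parts (i) and (iv) together quantify the gain from the convolution structure. For surfaces, (ii) gives the exponent $3/4$, and the least favorable noise has half of its variance near one corner. We do not determine the exact powers of $\log T$ in (ii) and (iii).

### 4.4. Unit roots

Liu et al. (2016) differenced their volatility curves because of apparent nonstationarity. The last theorem allows unit roots of any multiplicity, including seasonal ones, and the estimator needs no knowledge of them. Each function is forecast from its predecessors, with $\hat\phi_0=0$.

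**Theorem 5.** *Let (1) hold for $t\ge1$, with fixed initial values in $\mathbf H$, and let $\mathbf A$ have spectral radius at most one. Suppose that the $\varepsilon_t$ are i.i.d. with mean zero and a bounded variance function, and that $E\exp(a\|\varepsilon_t\|^2)<\infty$ for some $a>0$. If all estimators are computed with $\lambda=\log T$, then, as $T\to\infty$,*

$$\sum_{t=1}^T\|M_t\hat\phi_{t-1}-M_t\phi\|^2=O_p(\log^{2d+1}T).$$

## Appendix

We begin with two moment bounds. Under Condition 1, any Hilbert-valued sum $Y=\sum_jB_j\varepsilon_j$ with $\sum_j\|B_j\|^2<\infty$ satisfies

$$E\|Y\|^4\le K(E\|Y\|^2)^2. \tag{A.1}$$

For each coordinate of $Y$ this follows by expanding the fourth power and using $K\ge3$. The Cauchy–Schwarz inequality then gives (A.1).

Comparing the criterion (3) with its value at zero gives $\lambda\|\hat\phi_T\|^2\le\sum_t\|X_t\|^2$. Hence, under Conditions 1 and 2 and for $\lambda\ge\sigma^2$,

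$$E\|\hat\phi_T\|^4\le cT^2. \tag{A.2}$$

**Proof of Proposition 1.** Let $n=\lfloor T/2\rfloor$. Write $X_t=X_t^++X_t^-$, where $X_t^-$ contains the innovations up to time $n$, and split $x_t$ in the same way. The forecast error is the sum of the two terms $X_{T+1}^\pm-M(x_{T+1}^\pm)\hat\phi_n$.

Given the innovations up to time $n$, the minus term is fixed, while the plus term is centered and has second moment at most $R(\hat\phi_n)$. For $t\ge T+1-p$ we have $E\|X_t^-\|^2\le c\sigma^2\rho^T$. By (2), (A.1) and (A.2), the minus term has second moment at most $c\sigma^2T\rho^T\le c\sigma^2/T$. ∎

The proof of Theorem 1 rests on an approximation problem. Let $a=(a_1,\dots,a_n)$ be $\mathbb C^p$-valued functions, $f$ a scalar function, and $g=(g_{tk})$ an $n\times n$ array of scalar functions. Define

$$\mathcal R_a(f,g)=\Big(f*a_t-\sum_{k=1}^ng_{tk}*a_k\Big)_{t\le n},\qquad J_a(f,g)=\|g\|^2+\|\mathcal R_a(f,g)\|^2.$$

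The squared norm of an array is the sum of the squared $L_2$ norms of its entries. The remainder $\mathcal R_a(f,g)$ is linear in $a$ and in the pair $(f,g)$, so $J_a^{1/2}$ is a seminorm. If the $a_t$ are supported in $D$, Young's inequality gives

$$\|\mathcal R_a(f,g)\|\le\|a\|(\|f\|+\|g\|),\qquad J_a(f,0)\le\|a\|^2\|f\|_1^2. \tag{A.3}$$

In Lemmas 1–3 and the proof of Theorem 1, constants depend only on $d$. In particular, they do not depend on $n$ or $p$.

We use two known results. Let $H^2$ and $H^\infty$ be the Hardy spaces of the unit disc. Let $P_+$ be the orthogonal projection from $L_2$ of the circle onto $H^2$, applied entrywise, and let $P_-=I-P_+$. For $|z|<1$, let $k_z(\zeta)=(1-|z|^2)^{1/2}/(1-\bar z\zeta)$, which has norm one.

* **Spectral factorization** (Wiener and Masani, 1957). A bounded measurable Hermitian matrix function $W\succeq I$ on the circle can be written as $W=A^*A$ almost everywhere, where $A$ and $A^{-1}$ have entries in $H^\infty$.
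* **Reproducing kernel thesis** (Bonsall, 1984; in this form Treil, 2012, Theorem 1.1). Let $\Phi$ be a bounded measurable function on the circle with values in a separable Hilbert space. Then $\|P_-(f\Phi)\|^2\le4e\|f\|^2\sup_z\|P_-(k_z\Phi)\|^2$ for all scalar $f\in H^2$.

The determinant estimate in the next proof is analogous to the logarithmic estimate for Blaschke products in the interpolation theorem of Carleson (1958).

**Lemma 1.** *Let $a_t\in L_1([0,\infty);\mathbb C^p)$ with $\sum_t\|a_t\|_1^2\le r$. For every $f\in L_2[0,\infty)$ there is an array $g$ supported in $[0,\infty)$ with*

$$J_a(f,g)\le p\{1+4e\log(1+r)\}\|f\|^2.$$

**Proof.** The Laplace and Cayley transforms identify $L_2[0,\infty)$ unitarily with $H^2$. Convolution with $a_t$ becomes multiplication by the $t$th column of a $p\times n$ matrix $F$, with entries in $H^\infty$ and $\|F(z)\|^2\le r$. Let $T_F$ denote multiplication by $F$ on $(H^2)^n$, and let $e_t$ be the $t$th unit vector. Minimizing over each row of $g$ gives

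$$J(f):=\min_gJ_a(f,g)=\sum_{t=1}^n\big\langle\{I-(I+T_F^*T_F)^{-1}\}fe_t,\ fe_t\big\rangle.$$

Factor $I+F^*F=A^*A$ and put $B=A^{-1}$. Then $I+T_F^*T_F=T_A^*T_A$, whose inverse is $T_BT_B^*$. Also $T_B^*y=P_+(B^*y)$. Using the Hilbert–Schmidt norm for matrices and normalized measure on the circle, we obtain

$$J(f)=n\|f\|^2-\|P_+(fB^*)\|^2=\int|f|^2\operatorname{tr}(I-BB^*)+\|P_-(fB^*)\|^2. \tag{A.4}$$

On the circle $BB^*=(I+F^*F)^{-1}$, and $F$ has rank at most $p$. The trace therefore lies in $[0,p]$.

Now take $f=k_z$, for which $P_+(k_zB^*)=k_zB(z)^*$. Let $s_1,\dots,s_n$ be the singular values of $B(z)$. By (A.4),

$$\|P_-(k_zB^*)\|^2\le J(k_z)=\sum_i(1-s_i^2)\le-\sum_i\log s_i^2=\log|\det A(z)|^2.$$

On the circle, $|\det A|^2=\det(I+F^*F)\le(1+r)^p$. By the maximum principle, the right side is at most $p\log(1+r)$. The reproducing kernel thesis now gives $\|P_-(fB^*)\|^2\le4ep\log(1+r)\|f\|^2$ for every $f$. Insert this in (A.4). ∎

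In the next two lemmas, $\|a\|^2\le r$ and $\ell=\log(e+r)$.

**Lemma 2.** *Let $d=1$ and $a_t\in L_2([0,1];\mathbb C^p)$. For every $f\in L_2[0,1]$ there is an array $g$ supported in $[0,1]$ with $J_a(f,g)\le cp\ell\|f\|^2$.*

**Proof.** The problem is invariant under the reflection $s\mapsto1-s$ of $a$, $f$ and $g$. After splitting $f$ in two, we may therefore assume that it is supported in $[0,1/2]$.

For integers $0\le j\le\ell/2$, let $f_j$ be the restriction of $f$ to $[j/\ell,(j+1)/\ell)$, and let $v_j(s)=e^{\ell s-j}$. Put $\tilde a_t(u)=e^{\ell u}a_t(u)$. Then $v_j\cdot(h*a_t)=(v_jh)*\tilde a_t$, and $1+\sum_t\|\tilde a_t\|_1^2\le e^{3\ell}$.

Apply Lemma 1, translated to $[j/\ell,\infty)$, to $\tilde a$ and $v_jf_j$, and divide the resulting array by $v_j$. This gives an array $g^j$ such that $G^j=(g^j,\mathcal R_a(f_j,g^j))$ is supported in $[j/\ell,\infty)$ and

$$\int v_j^2|G^j|^2\le cp\ell\|v_jf_j\|^2\le cp\ell\|f_j\|^2.$$

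By the Cauchy–Schwarz inequality,

$$\Big|\sum_jG^j(s)\Big|^2\le\Big(\sum_{0\le j\le\min(\ell s,\,\ell/2)}e^{2j-2\ell s}\Big)\sum_jv_j(s)^2|G^j(s)|^2.$$

The first factor is at most $2$ for all $s$, and at most $2e^{-\ell}$ for $s\ge1$. Thus $g=\sum_jg^j$ satisfies $J_a(f,g)\le cp\ell\|f\|^2$, and the part of $g$ beyond $s=1$ has squared norm at most $ce^{-\ell}p\ell\|f\|^2$.

Delete this part. By (A.3), the resulting change in the remainder has squared norm at most $cre^{-\ell}p\ell\|f\|^2\le cp\ell\|f\|^2$. ∎

**Lemma 3.** *Let $a_t\in L_2(D;\mathbb C^p)$, and let $S\subset\{1,\dots,d\}$ have $d-1$ or $d$ elements. Put $w_S=\prod_{i\in S}\min(\delta_i^{-1},e^\ell)$. For every $f\in L_2(D)$ there is an array $g$ supported in $D$ with*

$$J_a(f,g)\le cp\,\ell^{|S|+1}\int_Dw_S|f|^2.$$

*If $|S|=d$, the array can be chosen triangular, meaning that $g_{tk}=0$ for $k>t$.*

**Proof.** The case $S=\emptyset$ is Lemma 2. Otherwise put $m=\lceil2\ell\rceil$.

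A *slab* is a set $\{s\in D:s_i\in I_i\text{ for }i\in S\}$, where $I_i$ is $[\eta_i,2\eta_i]$ or $[1-2\eta_i,1-\eta_i]$, and $\eta_i\in[e^{-\ell}/2,1/4]$ is a power of two. In Steps 1–3, $f$ is supported in one slab.

A hat denotes the Fourier transform $\int e^{-i\omega\cdot u}(\cdot)\,du$ in the coordinates belonging to $S$. Thus $\hat f(\omega)\in\mathbb K$, where $\mathbb K=L_2[0,1]$ if $|S|=d-1$ and $\mathbb K=\mathbb C$ if $|S|=d$. Convolution on $\mathbb C$ means multiplication. The transform of $\mathcal R_a(f,g)$ at $\omega$ is $\mathcal R_{\hat a(\omega)}(\hat f(\omega),\hat g(\omega))$.

*Step 1: approximation on a frequency band.* Partition $\Omega=\prod_{i\in S}[-16m/\eta_i,16m/\eta_i]$ into cubes of side $2m$, with centers $z_j$. Put $q=8dm$, and for $\nu\in\mathbb R^S$ define

$$b_t(\nu)=e^{(d+1)m}\big(\partial^\alpha\hat a_t(\nu+z_j)\big)_{j,\ |\alpha|<q}\in\mathbb K^{p'},\qquad p'\le p\,q^{|S|}\prod_{i\in S}\frac{16}{\eta_i}.$$

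Every derivative of $\hat a_t$ has norm at most $\|a_t\|$. Hence $\|b(\nu)\|^2\le e^{2(d+1)m}(p'/p)r\le e^{cm}$.

Suppose that $\omega-\nu$ lies in the $j$th cube, and expand $\hat a_t(\omega)$ about $\nu+z_j$ up to degree $q-1$. The absolute values of the coefficients multiplying the derivatives sum to at most $e^{dm}$. The error has norm at most $(dm)^q\|a_t\|/q!\le(e/8)^q\|a_t\|$. Therefore, for $\omega-\nu\in\Omega$,

$$\hat a_t(\omega)=Wb_t(\nu)+e_t,\qquad\|W\|\le e^{-m},\qquad\|e_t\|\le e^{-m}\|a_t\|, \tag{A.5}$$

where $W$ is a scalar $p\times p'$ matrix that does not depend on $t$.

*Step 2: the reduced problem.* There are linear maps $G(\nu):\mathbb K\to\mathbb K^{n\times n}$, continuous in $\nu$, such that

$$J_{b(\nu)}(y,G(\nu)y)\le cp'm\|y\|^2,\qquad y\in\mathbb K. \tag{A.6}$$

If $|S|=d-1$, let $G(\nu)y$ minimize $J_{b(\nu)}(y,\cdot)$ over arrays in $\mathbb K$, and apply Lemma 2.

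If $|S|=d$, minimize over triangular arrays. With $U_t=I+\sum_{k\le t}b_kb_k^*$, the minimum is $|y|^2$ times

$$\sum_tb_t^*U_t^{-1}b_t=\sum_t\Big(1-\frac{\det U_{t-1}}{\det U_t}\Big)\le\log\det U_n\le p'\log(1+\|b\|^2).$$

This is the determinant bound of Lai and Wei (1982). In both cases the minimizer solves a ridge problem, so it is linear in $y$ and continuous in $b(\nu)$.

*Step 3: averaging over bands.* Let $\chi$ be the probability density on $\mathbb R^S$ proportional to

$$\prod_{i\in S}\left\{\frac{\sin(\eta_i\omega_i/4m)}{\eta_i\omega_i/4m}\right\}^{2m}.$$

Its inverse Fourier transform is supported in $\prod_i[-\eta_i/2,\eta_i/2]$. We have $|\sin y/y|\le1/|y|$ everywhere and $\sin y/y\ge\sin1$ on $[-1,1]$. So the mass of $\chi$ outside $\Omega$ is at most $4d(4\sin1)^{-2m}\le de^{-m}$. Define $g$ by

$$\hat g(\omega)=\int\chi(\omega-\nu)\,G(\nu)\hat f(\omega)\,d\nu.$$

For fixed $\nu$, the integrand is the transform of an array supported in the enlarged slab, obtained by extending each $I_i$ by $\eta_i/2$ on both sides. The integrals over increasing bounded sets of $\nu$ converge in $L_2$ by dominated convergence. Hence $g$ is supported in the enlarged slab, which lies in $D$. It is triangular if $|S|=d$.

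By (A.3) and (A.6), for all $\omega$ and $\nu$,

$$\|\mathcal R_{\hat a(\omega)}(y,G(\nu)y)\|^2\le c\,r\,p'm\|y\|^2.$$

If $\omega-\nu\in\Omega$, this remainder equals $W\mathcal R_{b(\nu)}+\mathcal R_e$ by (A.5), and its squared norm is at most $c(1+r)e^{-2m}p'm\|y\|^2$. Since $(1+r)e^{-m}\le e^{-\ell}$, Jensen's inequality and Plancherel's theorem give

$$\|g\|^2+e^\ell\|\mathcal R_a(f,g)\|^2\le cp'm\|f\|^2\le cp\,\ell^{|S|+1}\prod_{i\in S}\eta_i^{-1}\,\|f\|^2. \tag{A.7}$$

*Step 4: summing over slabs.* Let $f$ be arbitrary. The set $U=\{s\in D:\min_{i\in S}\delta_i(s)\le e^{-\ell}\}$ has measure at most $2de^{-\ell}$. By (A.3), $J_a(f1_U,0)\le2d\|f\|^2$, which suffices because $w_S\ge1$.

The rest of $D$ is covered by at most $(c\ell)^d$ slabs with disjoint interiors. On the part of a slab outside $U$ we have $\prod_i\eta_i^{-1}\le2^dw_S$. Apply (A.7) to the restriction of $f1_{U^c}$ to each slab, and add the arrays.

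Each point lies in at most $6^d$ enlarged slabs, so the sum of the arrays has the required norm. For the sum of the remainders, the Cauchy–Schwarz inequality loses a factor $(c\ell)^d$, which is absorbed by the factor $e^\ell$ in (A.7). ∎

**Proof of Theorem 1.** By scaling, take $\mu=1$. Both $Q$ and $L$ depend only on the second moment operator of $x$. Its spectral decomposition gives nonrandom $y_1,y_2,\ldots\in\mathbf H^p$ with $\sum_t\|y_t\|^2\le r$ such that, for $N_t=M(y_t)$,

$$Q=\sum_tN_t^*N_t,\qquad L=\sum_tN_t(I+Q)^{-1}N_t^*.$$

For any bounded operator $N$,

$$\langle(I+N^*N)^{-1}h,h\rangle=\min_g\{\|g\|^2+\|h-N^*g\|^2\}.$$

Moreover, $N_t^*f$ is a translate of $f*a_t$, where $a_t(u)=y_t((1,\dots,1)-u)$, and the translation is the same for all $t$ and $f$. With $Q_n=\sum_{t\le n}N_t^*N_t$, it follows that

$$\sum_{t\le n}\langle N_t(I+Q_n)^{-1}N_t^*f,f\rangle=\min_gJ_a(f,g), \tag{A.8}$$

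$$\sum_{t\le n}\langle N_t(I+Q_t)^{-1}N_t^*f,f\rangle=\min_{g\ \rm triangular}J_a(f,g). \tag{A.9}$$

Both minima are over arrays supported in $D$. Allowing complex arrays does not change them, since we may take real parts.

Since $Q_n\preceq Q$, any bound for (A.8) that is uniform in $n$ also bounds $\langle Lf,f\rangle$. Partition $D$ into sets $D_1,\dots,D_d$ such that $\delta_i$ is the smallest of the $d$ distances on $D_i$. Apply Lemma 3 to $f1_{D_i}$ with $S=\{1,\dots,d\}\setminus\{i\}$. On $D_i$ we have $w_S\le w$, which proves (6). It also proves (7) for $d=1$.

For $d\ge2$, put $y=(e+r)^{(d-1)/(2d-1)}$ and $U=\{w>y\}$. Since $\min_i\delta_i\le w^{-1/(d-1)}$, we have $\prod_i\delta_i\le y^{-d/(d-1)}$ on $U$. For $0<\epsilon\le1$, the set $\{s\in D:\prod_is_i\le\epsilon\}$ has measure $\epsilon\sum_{k<d}\log^k(1/\epsilon)/k!$. Hence $|U|\le c\ell^{d-1}y^{-d/(d-1)}$, and (A.3) gives

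$$\langle L(f1_U),f1_U\rangle\le r|U|\,\|f\|^2\le c\ell^{d-1}y\|f\|^2.$$

Combining this with (6), applied to $f1_{U^c}$, proves (7). ∎

From now on, $Q$ and $L$ are defined by (5) with $x=x_t$ and $\mu=\lambda/T$, and $V=TQ+\lambda I$. Thus $L=T\,E(M_tV^{-1}M_t^*)$. The next lemma uses the small-ball method of Mendelson (2015).

**Lemma 4.** *Assume Conditions 1 and 2, and let $\lambda\ge c_0\sigma^2\log T$. The event $\mathcal E=\{V\preceq15V_T\}$ satisfies*

$$P(\mathcal E^c)\le cT^{-4},\qquad E[R(\hat\phi_T)1_{\mathcal E^c}]\le c\sigma^2/T.$$

**Proof.** Let $\bar X_t=\sum_{j<m}\Psi_j\varepsilon_{t-j}$, and define $\bar x_t$, $\bar M_t$ and $\bar Q$ accordingly. Choose $m\le c\log T$ so that $E\|x_t-\bar x_t\|^2\le\sigma^2T^{-5}$. We may assume $T\ge m+p$, since otherwise $T$ is bounded and the probability bound is trivial.

Within one residue class of $t$ modulo $m+p$, the $\bar M_t$ are i.i.d. Call them $N_1,\dots,N_n$, where $n\ge T/\{2(m+p)\}$. Given these operators, let $z_i\in\Theta$ be independent centered Gaussian elements with covariances $N_i^*N_i$. Put

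$$\mathcal H=\{h:\|h\|_{\bar Q}=1,\ \|h\|^2\le T/\lambda\},\qquad\psi(y)=\min(y^2,3K).$$

For $h\in\mathcal H$, the variable $\langle z_i,h\rangle$ has second moment one and, by (A.1), fourth moment at most $3K$. Since $y^2-\psi(y)\le y^4/(12K)$, the function

$$F_h(N_i)=E[\psi(\langle z_i,h\rangle)\mid N_i]$$

has mean at least $3/4$. Also $0\le F_h(N_i)\le\min(3K,\|N_ih\|^2)$.

The function $\psi$ is Lipschitz with constant $2\sqrt{3K}$. Jensen's inequality, symmetrization and the contraction principle (Boucheron et al., 2013, Chapter 11) give

$$E\sup_{h\in\mathcal H}\Big\{EF_h-\frac1n\sum_iF_h(N_i)\Big\}\le4\sqrt{3K}\Big(\frac{T\operatorname{tr}\bar Q}{n\lambda}\Big)^{1/2}\le\frac18.$$

The last step holds for large $c_0$, because $\operatorname{tr}\bar Q\le c\sigma^2$ by (2). By the bounded differences inequality, the supremum is at most $1/4$ except with probability $\exp\{-n/(288K^2)\}$. In that case

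$$\sum_iN_i^*N_i+\frac{n\lambda}TI\succeq\frac n2\bar Q.$$

Indeed, if $\|h\|_{\bar Q}=1$, the first term suffices when $h\in\mathcal H$ and the second when $h\notin\mathcal H$.

Sum over the residue classes and apply Markov's inequality. With probability at least $1-cT^{-4}$,

$$T\bar Q\preceq2\sum_t\bar M_t^*\bar M_t+2\lambda I\qquad\text{and}\qquad\sum_t\|x_t-\bar x_t\|^2\le\lambda.$$

On this event, (2) yields

$$V\preceq2T\bar Q+3\lambda I\preceq4\sum_t\bar M_t^*\bar M_t+7\lambda I\preceq8\sum_tM_t^*M_t+15\lambda I\preceq15V_T.$$

The second assertion follows from $R(\phi)\le c\sigma^2(1+\|\phi\|^2)$, (A.2) and the Cauchy–Schwarz inequality. ∎

On $\mathcal E$, for every $z\in\Theta$,

$$\|V_T^{-1}z\|_V^2\le15\|z\|_{V_T^{-1}}^2\le225\|z\|_{V^{-1}}^2. \tag{A.10}$$

If $\lambda\ge\sigma^2\lambda_T$, Theorem 1 applies with $r\le cT^{(2d-1)/(3d-2)}$, and (7) gives

$$\|L\|\le c\lambda_T. \tag{A.11}$$

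**Proof of Theorem 2.** Put $Z=\sum_tM_t^*\varepsilon_t$. Then

$$\hat\phi_T-\phi=V_T^{-1}(Z-\lambda\phi),\qquad R(\hat\phi_T)-E\|\varepsilon_t\|^2=\|\hat\phi_T-\phi\|_Q^2.$$

The summands of $Z$ are martingale differences, and $\varepsilon_t$ is independent of $M_t$. Hence $EZ=0$ and $E\|Z\|_{V^{-1}}^2=E\langle L\varepsilon_1,\varepsilon_1\rangle$. By Lemma 4 and (A.10),

$$T\{ER(\hat\phi_T)-E\|\varepsilon_t\|^2\}\le225\{E\langle L\varepsilon_1,\varepsilon_1\rangle+\lambda\|\phi\|^2\}+c\sigma^2.$$

Part (i) follows from (A.11). In part (ii), inequality (6) with $r\le cT$ gives

$$E\langle L\varepsilon_1,\varepsilon_1\rangle\le c\log^dT\int_Dw(s)\,E\varepsilon_1(s)^2\,ds\le c\sigma^2\log^dT.\qquad∎$$

**Proof of Theorem 3.** Let $\phi_\lambda$ minimize $R_\lambda(\phi)=R(\phi)+\lambda\|\phi\|^2/T$. Then

$$R_\lambda(\phi)=R_\lambda(\phi_\lambda)+\|\phi-\phi_\lambda\|_V^2/T\qquad\text{for all }\phi. \tag{A.12}$$

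The residual $e_t=X_t-M_t\phi_\lambda$ has the form $\sum_{j\ge0}B_j\varepsilon_{t-j}$, with $\sum_j\|B_j\|\le c(1+\|\phi_\lambda\|)$. The normal equation $T\,E(M_t^*e_t)=\lambda\phi_\lambda$ gives

$$\hat\phi_T-\phi_\lambda=V_T^{-1}Z,\qquad Z=\sum_t\{M_t^*e_t-E(M_t^*e_t)\}.$$

Enumerate the variables in Condition 3 as $(\xi_\alpha)$. Both $M_t$ and $e_t$ are linear in them, so

$$V^{-1/2}Z=\sum_{\alpha,\beta}F_{\alpha\beta}\{\xi_\alpha\xi_\beta-E(\xi_\alpha\xi_\beta)\},$$

where the $F_{\alpha\beta}\in\Theta$ are nonrandom, $\alpha$ comes from $M_t$, and $\beta$ comes from $e_t$. The variables $\xi_\alpha\xi_\beta$ with $\alpha<\beta$ and the variables $\xi_\alpha^2-1$ are mutually orthogonal. Therefore

$$E\|Z\|_{V^{-1}}^2\le K\sum_{\alpha,\beta}\|F_{\alpha\beta}\|^2=K\,E\Big\|\sum_j\sum_tM_t^*B_j\varepsilon'_{t-j}\Big\|_{V^{-1}}^2,$$

where $(\varepsilon'_t)$ is an independent copy of $(\varepsilon_t)$.

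For fixed $j$, the terms of the inner sum are orthogonal, and that sum has second moment $E\langle LB_j\varepsilon_1,B_j\varepsilon_1\rangle\le\sigma^2\|L\|\|B_j\|^2$. Minkowski's inequality and (A.11) give $E\|Z\|_{V^{-1}}^2\le c\sigma^2\lambda_T(1+\|\phi_\lambda\|^2)$. By Lemma 4, (A.10) and (A.12),

$$ER(\hat\phi_T)\le R_\lambda(\phi_\lambda)+c'\sigma^2\lambda_T(1+\|\phi_\lambda\|^2)/T,$$

where $c'$ does not change when $c_0$ is increased. Take $c_0\ge2c'$. For any $\phi$, the last term is then at most

$$\frac\lambda T\Big(\frac12+\|\phi\|^2+\|\phi-\phi_\lambda\|^2\Big).$$

By (A.12), $R_\lambda(\phi_\lambda)\le R_\lambda(\phi)-\lambda\|\phi-\phi_\lambda\|^2/T$. Adding these two bounds proves the theorem. ∎

**Proof of Theorem 4.** The upper bounds follow from Remark 2, Theorem 2 and Proposition 1. For the lower bounds, take $\sigma=1$ and set all operators except the first equal to zero.

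*A common reduction.* We use a hypercube argument of Assouad's type. Let $\{u_l:l\in\mathcal A\}$ and $\{f_k\}$ together form a finite orthonormal system. Let $\Delta_\theta$ be linear in $\theta\in\mathbb R^{\mathcal A}$, map each $u_l$ into the span of the $f_k$, and annihilate each $f_k$. Take

$$\varepsilon_t=\sum_l\alpha_l\xi_{tl}u_l+\sum_k\beta_k\zeta_{tk}f_k,\qquad\sum_l\alpha_l^2+\sum_k\beta_k^2\le1,$$

with independent standard normal $\xi_{tl}$ and $\zeta_{tk}$. The stationary solution is $X_t=\varepsilon_t+\Delta_\theta\varepsilon_{t-1}$. Suppose that, for some $\epsilon>0$ and every coordinate vector $e_j$,

$$\alpha_l\langle\Delta_\theta u_l,f_0\rangle=\epsilon\theta_l,\qquad\sum_{k,l}\alpha_l^2\beta_k^{-2}\langle\Delta_{e_j}u_l,f_k\rangle^2\le8\epsilon^2. \tag{A.13}$$

Give the $\theta_j$ independent uniform priors on $\{-\tau,\tau\}$, where $\tau^{-2}=\epsilon^2(T+p)$.

Let $\mathcal G$ be generated by the $\xi_{tl}$ with $t<T$ and the observed coordinates $\langle X_t,f_k\rangle$. The data are a function of $\mathcal G$ and $\xi_T=(\xi_{Tl})_l$, and $\xi_T$ is independent of $(\mathcal G,\theta)$. The excess risk of a forecast is its mean squared distance from $\Delta_\theta X_T$, whose $f_0$ coordinate is $\epsilon\sum_l\theta_l\xi_{Tl}$. The Bayes excess risk is therefore at least

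$$\epsilon^2\sum_jE\operatorname{Var}(\theta_j\mid\mathcal G).$$

Revealing the other coordinates of $\theta$ can only reduce the $j$th term. Given those coordinates and the $\xi_{tl}$, the observations are equivalent to a single variable with law $N(\pm\nu_j,1)$, where the sign is that of $\theta_j$. By (A.13), $E\nu_j^2\le8$, so $\nu_j\le4$ with probability at least $1/2$.

The mean posterior variance of a sign is at least twice the Bayes error of testing it. That error is $\Phi(-\nu_j)$, where $\Phi$ is now the standard normal distribution function. Thus the Bayes excess risk is at least

$$\epsilon^2\tau^2|\mathcal A|\,\Phi(-4)=\Phi(-4)\frac{|\mathcal A|}{T+p}. \tag{A.14}$$

It remains to construct such families inside the given classes.

*Part (i).* Let $\eta=1/(8n)$, $b=\eta^{-1/2}1_{[0,\eta]}$ and $\gamma^2=\|b*b\|^2=2\eta/3$. For $0\le j,k,l<n$, put

$$u_l(s)=b(s-2\eta l),\qquad h_j(s)=b\{s-1+2\eta(j+1)\},\qquad f_k(s)=\gamma^{-1}(b*b)\{s-1+2\eta(k+1)\}.$$

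Each of the three families is orthonormal. The $u_l$ are supported in $[0,1/4]$, and the $h_j$ and $f_k$ in $[3/4,1]$. On $[0,1]$,

$$h_j*u_l=\gamma f_{j-l}\ \ (l\le j),\qquad h_j*u_l=0\ \ (l>j),\qquad h_j*f_k=0. \tag{A.15}$$

Take $\mathcal A=\{0,\dots,n-1\}$, $\phi_1=\sum_j2^{-j}\theta_jh_j$, $\alpha_l=2^{l-n}$ and $\beta_k^2=2^{-k-2}$. With $\epsilon=\gamma2^{-n}$, and with $\theta_j=0$ for $j\ge n$,

$$\alpha_l\langle\Delta_\theta u_l,f_k\rangle=\epsilon2^{-k}\theta_{l+k}.$$

This gives (A.13), since $\sum_k4^{-k}2^{k+2}\le8$. Also $\|\phi_1\|^2\le2\tau^2\le cn4^n/T$. For $n=\lfloor\frac14\log_2T\rfloor$ and large $T$, this is at most $\kappa^2$. Now (A.14) proves (i).

*Parts (ii) and (iii).* Use $d$-fold tensor products of the same functions, indexed by

$$\mathcal A=\{l\in\{0,\dots,n-1\}^d:l_1+\cdots+l_d=n-1\}.$$

The size of $\mathcal A$ is of order $n^{d-1}$. If $j,l\in\mathcal A$ are distinct, then $l_i>j_i$ for some $i$. By (A.15), $h_j*u_l$ therefore vanishes on $D$ unless $j=l$, in which case it equals $\gamma^df_0$.

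Keep only $f_0$ among the $f_k$. Take $\phi_1=\sum_{j\in\mathcal A}\theta_jh_j$, $\alpha_l^2=1/(2|\mathcal A|)$ and $\beta_0^2=1/2$. Then (A.13) holds with $\epsilon^2=\gamma^{2d}/(2|\mathcal A|)$, and

$$\|\phi_1\|^2=|\mathcal A|\tau^2\le cn^{3d-2}/T.$$

We may thus take $n$ of order $T^{1/(3d-2)}$, and (A.14) proves (ii).

For $n=1$ and any $d$, the variance function of this noise is bounded by a constant. Rescaling the noise proves (iii).

*Part (iv).* Take any orthonormal system, the same $\alpha_l$ and $\beta_0$ as in (ii), and $\Delta_\theta=\sum_l\theta_l\langle\cdot,u_l\rangle f_0$. Then $\epsilon^2=1/(2|\mathcal A|)$ and $\|\Delta_\theta\|_{\rm HS}^2\le2|\mathcal A|^2/T$. Hence $|\mathcal A|$ may be of order $T^{1/2}$. ∎

**Proof of Theorem 5.** Constants in this proof may depend on the process. We combine Lemma 3 with the least squares recursion of Lai and Wei (1982). Put

$$Z_t=-\lambda\phi+\sum_{k\le t}M_k^*\varepsilon_k,\qquad H_t=M_tV_{t-1}^{-1}M_t^*,\qquad e_t=M_t(\hat\phi_{t-1}-\phi)=M_tV_{t-1}^{-1}Z_{t-1}.$$

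The Woodbury identity gives

$$\|Z_{t-1}\|_{V_t^{-1}}^2=\|Z_{t-1}\|_{V_{t-1}^{-1}}^2-\langle(I+H_t)^{-1}e_t,e_t\rangle.$$

Let $C$ be the covariance operator of the noise. Since $\varepsilon_t$ is independent of $(Z_{t-1},M_t,V_t)$,

$$E\|Z_t\|_{V_t^{-1}}^2=E\|Z_{t-1}\|_{V_t^{-1}}^2+E\operatorname{tr}(CM_tV_t^{-1}M_t^*).$$

Summing over $t$, with $\mathcal L=\sum_{t\le T}M_tV_t^{-1}M_t^*$, we obtain

$$E\sum_{t=1}^T\frac{\|e_t\|^2}{1+\|H_t\|}\le\lambda\|\phi\|^2+E\operatorname{tr}(C\mathcal L). \tag{A.16}$$

Apply (A.9) and Lemma 3 with $|S|=d$ to each realization of the inputs $x_t/\sqrt\lambda$. Since the variance function is bounded,

$$\operatorname{tr}(C\mathcal L)\le c\ell^{d+1}\int_Dw_S\le c\ell^{2d+1},\qquad\ell=\log\Big(e+\sum_{t\le T}\|x_t\|^2/\lambda\Big). \tag{A.17}$$

It remains to control $\ell$ and $H_t$. For $H_t$ we use an annihilating polynomial, as Ghai et al. (2020) do for finite-dimensional systems.

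The operator $\mathbf A$ is the sum of a compact operator and a shift whose $p$th power is zero, so $\mathbf A^p$ is compact. The spectral subspace of $\mathbf A$ for the unit circle is therefore finite-dimensional, and the rest of the spectrum lies in a smaller disc. Let $q(z)=z^k+q_1z^{k-1}+\cdots+q_k$ be the characteristic polynomial of $\mathbf A$ on that subspace. Its coefficients are real, $\sum_j\|q(\mathbf A)\mathbf A^j\|<\infty$, and $\|\mathbf A^j\|$ grows at most polynomially.

Since $x_{t+1}=\mathbf Ax_t+(\varepsilon_t,0,\dots,0)$, polynomial growth gives $Ee^\ell\le T^c$. Hence $P(\ell>c\log T+y)\le e^{-y}$. By (A.17), the right side of (A.16) is $O(\log^{2d+1}T)$.

For $t>k$, put $y_t=x_t+q_1x_{t-1}+\cdots+q_kx_{t-k}$. This is $q(\mathbf A)x_{t-k}$ plus a fixed bounded linear function of $\varepsilon_{t-k},\dots,\varepsilon_{t-1}$. The summability above and the exponential moment give

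$$\max_{k<t\le T}\|y_t\|\le c\Big(1+\max_{t\le T}\|\varepsilon_t\|\Big)=O_p(\sqrt{\log T}).$$

For $1\le j\le k<t$ we have $M_{t-j}^*M_{t-j}\preceq V_{t-1}$. Therefore

$$\|H_t\|^{1/2}=\|M_tV_{t-1}^{-1/2}\|\le\sum_{j=1}^k|q_j|+\|y_t\|/\sqrt\lambda.$$

For $t\le k$, we have $\|H_t\|\le\|x_t\|^2/\lambda$. Thus $\max_{t\le T}\|H_t\|=O_p(1)$, and the theorem follows from (A.16) and Markov's inequality. ∎
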